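\documentclass{amsart}
\usepackage[textheight=8.5in,margin=1.5in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic,algorithm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Equivalence of Fast Flexible LSQR and Flexible CGLS]{A Short Proof of the Equivalence of Fast Flexible LSQR and Flexible CGLS in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast Flexible LSQR (FaFLSQR) and Flexible CGLS (FCGLS) solve least squares problems with a preconditioner that may change in every iteration. Miku\v{s}ov\'a and Hn\v{e}tynkov\'a proved that, in exact arithmetic and with a common initial approximation and common symmetric positive definite preconditioners, the two methods generate the same basis vectors up to scaling, and hence the same approximations. Their proof rests on a separate orthogonality theorem for each method and on an expansion of both long recurrences. We prove the same theorem by one short induction that uses only basic properties of Gram--Schmidt orthogonalization. The point is that the short recurrence of FaFLSQR is a residual update multiplied by the transposed system matrix. The two orthogonality theorems and the scaling factors follow as corollaries.
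\end{abstract}

\maketitle

\section{Introduction}
Consider a linear approximation problem
\begin{equation}\label{problem}
Ax\approx b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
with no restriction on the shape or rank of $A$. When \eqref{problem} is a large discretized inverse problem, a regularized solution is often obtained from a limited number of iterations of CGLS \cite{HS} or LSQR \cite{PS}. These two methods minimize the residual norm over the same Krylov subspaces, so their iterates agree in exact arithmetic.

Prior information, such as nonnegativity or sparsity of the solution, can be supplied through preconditioners that vary with the iteration. This leads to Flexible CGLS (FCGLS) of Gazzola and Wiaux \cite{GW} and to Flexible LSQR of Chung and Gazzola \cite{CG}; see \cite{BGR,GS} for more recent flexible methods. Starting from the factorization-free preconditioned LSQR of \cite{ABH}, Miku\v{s}ov\'a and Hn\v{e}tynkov\'a \cite{MH} derived Fast Flexible LSQR (FaFLSQR), which needs one long recurrence where the method of \cite{CG} needs two. Their main theorem \cite[Theorem~3]{MH} states that the basis vectors of FaFLSQR are nonzero multiples of those of FCGLS, which makes the two methods mathematically equivalent. Here no common Krylov subspace is known in advance. The proof in \cite{MH}, the only one we are aware of, first establishes an orthogonality theorem for each method and then compares the expanded recurrences in $\R^n$.

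{\em Key contribution:}
We give a simpler proof of this theorem under the same assumptions, namely exact arithmetic, a common initial approximation, and a common sequence of symmetric positive definite preconditioners. We compare the methods in the residual space $\R^m$, where both are ordinary Gram--Schmidt processes. The short recurrence of FaFLSQR produces a vector $A^Tw$ with an explicit $w\in\R^m$, and an orthogonality check identifies $w$ as a multiple of the FCGLS residual. Neither orthogonality theorem of \cite{MH} is needed, and both are recovered afterwards.

Two known facts lie behind the argument, although we do not invoke them. For LSQR without preconditioning, Paige and Saunders \cite{PS} showed that the residual of the normal equations is a multiple of the next Golub--Kahan vector. In methods of GMRES type, each residual is a combination of the preceding residual and the newest orthonormal vector. We refer to \cite{EE} for the general geometry of such methods, and to the proof of \cite[Lemma~2.3]{GN} for a derivation for flexible GMRES by an orthogonality argument close to ours. What we add is that the scaling used in FaFLSQR makes its short recurrence exactly the image of this residual relation under $A^T$.

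Section~\ref{sec:methods} recalls the two methods. Section~\ref{sec:main} contains the proof and its consequences, section~\ref{sec:comparison} compares it with the original one, and section~\ref{sec:conclusions} concludes. As in \cite{MH}, the statements concern iterations that both algorithms can carry out without dividing by zero. The appendix shows that the algorithms in fact stop together, at a least squares solution.

\section{Flexible preconditioning of CGLS and LSQR}\label{sec:methods}
Throughout, arithmetic is exact, and $(\cdot,\cdot)$ and $\norm{\cdot}$ are the Euclidean inner product and norm. Both methods receive the same $x_0\in\R^n$ and the same symmetric positive definite matrices $M_1,M_2,\ldots\in\R^{n\times n}$. We put $r_0=b-Ax_0$. The algorithms below are \cite[Algorithms~2 and~3]{MH} in compact form, with the same names and indices for the generated vectors.

\subsection{Flexible CGLS}
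FCGLS is given in Algorithm~\ref{alg:fcgls}.

\begin{algorithm}[ht]
\caption{Flexible CGLS \cite{GW}}\label{alg:fcgls}
\begin{algorithmic}[1]
\STATE $\hat x_0=x_0$
\FOR{$k=0,1,\ldots$}
\STATE $s_k=A^Tr_k$, \quad $\hat s_k=M_{k+1}^{-1}s_k$
\STATE $\theta_{j,k}=-(A\hat s_k,q_j)/\norm{q_j}^2$, \quad $j=0,\ldots,k-1$
\STATE $p_k=\hat s_k+\sum_{j=0}^{k-1}\theta_{j,k}p_j$, \quad $q_k=A\hat s_k+\sum_{j=0}^{k-1}\theta_{j,k}q_j$
\STATE $\gamma_k=(r_k,q_k)/\norm{q_k}^2$
\STATE $\hat x_{k+1}=\hat x_k+\gamma_kp_k$, \quad $r_{k+1}=r_k-\gamma_kq_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lines 4--5 apply Gram--Schmidt orthogonalization to $A\hat s_0,A\hat s_1,\ldots$, so the vectors $q_0,\ldots,q_{k-1}$ form an orthogonal basis of
\[
\Y_k=\spn\{A\hat s_0,\ldots,A\hat s_{k-1}\},\qquad \Y_0=\{0\}.
\]
Lines 6--7 remove from $r_0$, one after another, its components along these mutually orthogonal vectors. Therefore
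\begin{equation}\label{residual}
r_k\in r_0+\Y_k,\qquad r_k\perp\Y_k .
\end{equation}

\subsection{Fast Flexible LSQR}
FaFLSQR obtains its basis vectors $z_k$ from Algorithm~\ref{alg:fgk}.

\begin{algorithm}[ht]
\caption{Fast Flexible Golub--Kahan recurrence \cite{MH}}\label{alg:fgk}
\begin{algorithmic}[1]
\STATE $\beta_1=\norm{r_0}$, \quad $u_1=r_0/\beta_1$, \quad $v_0=0$
\FOR{$k=1,2,\ldots$}
\STATE $v=A^Tu_k-\beta_kv_{k-1}$
\STATE $\alpha_k=(v,M_k^{-1}v)^{1/2}$, \quad $v_k=v/\alpha_k$, \quad $z_k=M_k^{-1}v_k$
\STATE $u=Az_k-\sum_{j=1}^{k}(Az_k,u_j)u_j$
\STATE $\beta_{k+1}=\norm{u}$, \quad $u_{k+1}=u/\beta_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Its $k$th approximation is defined by
\begin{equation}\label{solution}
x_k=\argmin_{x\in x_0+\spn\{z_1,\ldots,z_k\}}\norm{b-Ax},
\end{equation}
and is computed in practice from a small Hessenberg least squares problem. Lines 1, 5 and 6 apply Gram--Schmidt orthonormalization to $r_0,Az_1,Az_2,\ldots$. Hence, for $k\ge1$,
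\begin{equation}\label{gs}
u_{k+1}\in\spn\{r_0,Az_1,\ldots,Az_k\},\qquad
u_{k+1}\perp r_0,Az_1,\ldots,Az_{k-1}.
\end{equation}
The scalings in lines 6 and 4 give, respectively,
\begin{equation}\label{scaling}
(u_{k+1},Az_k)=\beta_{k+1},\qquad (v_k,z_k)=1 .
\end{equation}

\section{Equivalence of FaFLSQR and FCGLS}\label{sec:main}
Both methods minimize the residual norm, so their equivalence comes down to a comparison of the vectors $z_k$ and $\hat s_{k-1}$.

\subsection{Basis vectors and approximations}
The following is \cite[Theorem~3]{MH}.

\begin{theorem}\label{thm:main}
Let Algorithms~\ref{alg:fcgls} and~\ref{alg:fgk} be run in exact arithmetic with the same $A$, $b$, $x_0$ and the same symmetric positive definite $M_1,M_2,\ldots$. For every $k\ge1$ for which $z_k$ and $\hat s_{k-1}$ are defined, there is a real $\eta_k\neq0$ such that
\[
v_k=\eta_ks_{k-1},\qquad z_k=\eta_k\hat s_{k-1}.
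\]
\end{theorem}

\begin{proof}
The second identity is the first multiplied by $M_k^{-1}$, and $\eta_k\ne0$ is automatic because $v_k\neq0$. For $k=1$ take $\eta_1=1/(\alpha_1\beta_1)$. Suppose the claim holds up to index $k$, so that $\Y_i=\spn\{Az_1,\ldots,Az_i\}$ for $i\le k$. Since $v_k=\eta_kA^Tr_{k-1}$, the short recurrence reads
\begin{equation}\label{defw}
\alpha_{k+1}v_{k+1}=A^Tw,\qquad\text{where}\quad w=u_{k+1}-\beta_{k+1}\eta_kr_{k-1}.
\end{equation}
By \eqref{residual} and \eqref{gs}, both terms of $w$ are orthogonal to $\Y_{k-1}$. By \eqref{scaling},
\[
(w,Az_k)=(u_{k+1},Az_k)-\beta_{k+1}(v_k,z_k)=0 .
\]
Thus $w\perp\Y_k$. Again by \eqref{residual} and \eqref{gs}, both terms of $w$ lie in $\spn\{r_0\}+\Y_k=\spn\{r_k\}+\Y_k$, so $w-cr_k\in\Y_k$ for some $c\in\R$. But $w$ and $r_k$ are orthogonal to $\Y_k$, and therefore
\begin{equation}\label{key}
w=cr_k .
\end{equation}
Substitution into \eqref{defw} gives $v_{k+1}=\eta_{k+1}s_k$ with $\eta_{k+1}=c/\alpha_{k+1}$.
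\end{proof}

The assumptions of Theorem~\ref{thm:main} remain in force for the rest of the paper.

\begin{corollary}\label{cor:iterates}
Whenever both methods produce a $k$th approximation, $x_k=\hat x_k$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the space $\mathcal Z=\spn\{z_1,\ldots,z_k\}$ is also spanned by $\hat s_0,\ldots,\hat s_{k-1}$. Lines 5 and 7 of Algorithm~\ref{alg:fcgls} give $\hat x_k\in x_0+\mathcal Z$, $q_j=Ap_j$ and $r_k=b-A\hat x_k$. Since $r_k\perp\Y_k=A\mathcal Z$, the vector $\hat x_k$ is a minimizer in \eqref{solution}. It is the only one, because $\dim\Y_k=k$ makes $A$ injective on $\mathcal Z$.
\end{proof}

\begin{remark}
In applications $M_{k+1}$ is usually built from the current approximation. This case is covered, provided that both methods use the same $M_1$ and the same rule. Indeed, if their first $k$ preconditioners agree, then $x_k=\hat x_k$, and so the next preconditioners agree too.
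\end{remark}

\subsection{Orthogonality properties and scaling factors}
The equivalence is now proved. We next deduce the two results from which it was originally derived, \cite[Theorems~1 and~2]{MH}.

\begin{corollary}
For $0\le i<k$ we have $(s_k,M_{i+1}^{-1}s_i)=0$ and $(v_{k+1},z_{i+1})=0$.
\end{corollary}

\begin{proof}
The first product equals $(r_k,A\hat s_i)$, which vanishes by \eqref{residual}. The second is $\eta_{k+1}\eta_{i+1}$ times the first.
\end{proof}

One more inner product yields the formula for $\eta_k$ that is stated without proof in the remark following \cite[Theorem~3]{MH}.

\begin{corollary}\label{cor:eta}
The factors in Theorem~\ref{thm:main} are
\[
\eta_k=\frac{(-1)^{k+1}}{\alpha_1\beta_1}\prod_{i=2}^{k}\frac{1}{\alpha_i\beta_i\gamma_{i-2}} .
\]
\end{corollary}

\begin{proof}
By \eqref{gs}, $u_{k+1}$ is orthogonal to $\spn\{r_0\}+\Y_{k-1}$. This space contains $r_{k-1}$ and $q_{k-1}-A\hat s_{k-1}$, where $A\hat s_{k-1}=Az_k/\eta_k$. The inner product of \eqref{key} with $u_{k+1}$ therefore gives
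\begin{equation}\label{valuec}
1=c\,(u_{k+1},r_k)=-c\,\gamma_{k-1}(u_{k+1},q_{k-1})=-c\,\gamma_{k-1}\beta_{k+1}/\eta_k .
\end{equation}
Hence $\gamma_{k-1}\ne0$ and $\eta_{k+1}=c/\alpha_{k+1}=-\eta_k/(\alpha_{k+1}\beta_{k+1}\gamma_{k-1})$. Together with $\eta_1=1/(\alpha_1\beta_1)$, this is the stated formula.
\end{proof}

\section{Comparison to the original proof}\label{sec:comparison}
The proof in \cite{MH} consists of four inductions. The first shows that $v_k\perp z_i$ for $i<k$. The second shows that $r_k\perp q_i$ for $i<k$, and the third uses this to obtain $(s_k,M_{i+1}^{-1}s_i)=0$. In the fourth, each long recurrence is multiplied by $A^T$ and expanded, which expresses $v_{k+1}$ and $s_k$ through their predecessors and one new vector containing $A^TAM_k^{-1}$. The two vectors are then seen to lie in the same subspace and to satisfy the same $k$ orthogonality conditions, and collinearity is concluded.

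Of the three preparatory results we retain only the second. It is the projection property in \eqref{residual}, justified directly in section~\ref{sec:methods}. The other two, and both expansions, are replaced by the single vector $w$ in \eqref{defw}. The proof of Theorem~\ref{thm:main} involves no coefficient of the long orthogonalization sums, no division by the step lengths $\gamma_j$, and no dimension count.

The saving comes from the choice of space. In $\R^n$, the vector $v_{k+1}$ is orthogonal to each $v_i$ in a different inner product, the one given by $M_i^{-1}$, and these relations have to be tracked individually. In $\R^m$ they merge into the single Euclidean condition $w\perp\Y_k$.

\section{Conclusions}\label{sec:conclusions}
In exact arithmetic, with common data and symmetric positive definite preconditioners, FCGLS orthogonalizes $r_0$ after the vectors $Az_1,\ldots,Az_k$, while FaFLSQR places $r_0$ before them. The short recurrence of FaFLSQR makes up for this change of order and returns a multiple of $A^Tr_k$. This observation gives the equivalence theorem of \cite{MH}, together with its scaling factors and both orthogonality properties. It does not address rounding errors, under which the experiments in \cite{MH} show that the two methods can behave quite differently.

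\section{Appendix}
The following complement is not used above. Once the $k$th approximation is available, FCGLS stops if $q_k=0$, and FaFLSQR stops if $\beta_{k+1}=0$ or, failing that, $\alpha_{k+1}=0$. Note that \eqref{solution} defines $x_k$ even when $\beta_{k+1}=0$.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, suppose that both methods have produced their $k$th approximation, $k\ge0$. Then each of them stops there if and only if $s_k=0$, that is, if and only if $x_k=\hat x_k$ is a least squares solution of \eqref{problem}.
\end{proposition}

\begin{proof}
If $s_k=0$, then $q_k=0$ by lines 3--5 of Algorithm~\ref{alg:fcgls}. If $s_k\neq0$, then \eqref{residual} gives $(r_k,q_k)=(r_k,A\hat s_k)=(s_k,M_{k+1}^{-1}s_k)>0$, so $q_k\ne0$. This settles FCGLS.

For FaFLSQR and $k=0$, either $\beta_1=0$ and $s_0=0$, or $A^Tu_1=s_0/\beta_1$ and $\alpha_1$ vanishes exactly when $s_0$ does. Let $k\ge1$. If $\beta_{k+1}=0$, then the $k$-dimensional space $\Y_k=\spn\{Az_1,\ldots,Az_k\}$ is contained in $\spn\{u_1,\ldots,u_k\}$ and so equals it. Thus $r_0\in\Y_k$, and \eqref{residual} forces $r_k=0$ and $s_k=0$. If $\beta_{k+1}\neq0$, then $w$ is defined. Equations \eqref{key} and \eqref{valuec} were derived without using $\alpha_{k+1}\neq0$, and they give
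\[
A^Tu_{k+1}-\beta_{k+1}v_k=A^Tw=cs_k,\qquad c\ne0 .
\]
Since $M_{k+1}$ is positive definite, $\alpha_{k+1}=0$ if and only if $s_k=0$.
\end{proof}

\end{document}
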